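# THE EXPONENT $2^{-K}$ FOR SHARED SUBSPACES IN MATRIX LOGISTIC REGRESSION WITH INTEGER COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneity pursuit model of Wang, Zhang, Li and Zhang (2025), each of $n$ individuals contributes $m$ observations, and the columns of their low-rank coefficient matrices span a shared $K$-dimensional subspace. The guarantee stated there for logistic responses requires $m\gtrsim\log n$. We determine what pooling can achieve when $\log n$ is much larger than $m$. Suppose that the dimensions are fixed, the coefficient matrices are bounded and well spread, and the covariates have bounded integer entries with a nondegenerate second moment. If $m\to\infty$ and $\log n=m^{\gamma+o(1)}$ with $\gamma>1$, the minimax risk for the shared subspace is $\exp(-m^{\beta+o(1)})$, where
$$\beta=1+\min\Big\{\frac{\gamma-1}{2^K},\ \frac1{2^K-1}\Big\}.$$
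The lower bound is non-asymptotic and free of the ambient dimensions. It comes from subspaces that are close to rational ones at $K$ nested scales. A minimum distance estimator attains the exponent. For suitable exponentially small perturbations of a sign design, we prove a stronger lower bound in which the individual rank also enters the exponent.

*MSC2020 subject classifications:* Primary 62C20; secondary 62J12, 62H25.

*Keywords:* Diophantine approximation, Homogeneity pursuit, Incidental parameters, Matrix data, Minimax lower bound.

## 1. Introduction

### 1.1. Many Individuals with Few Binary Responses

Matrix regressions fitted to related individuals often share their row and column spaces. Wang et al. (2025) formalize this by writing the coefficient matrix of individual $i$ as $\mathbf B_i=\mathbf C\mathbf G_i\mathbf R^\top$, where $\mathbf C$ and $\mathbf R$ are common and $\mathbf G_i$ is an individual loading of rank $r$. For generalized linear models with sub-Gaussian covariates, their Theorem 5.9 states a squared subspace error of order $1/(nm)$, up to dimensional and logarithmic factors. It assumes $m\gtrsim\bar s\log(n\bar p)$, where $\bar s$ is the sparsity level and $\bar p$ the larger matrix dimension.

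This condition asks for more data from each individual as individuals are added. In two familiar cases nothing of the kind is needed. With linear responses and isotropic covariates, or with logistic responses and standard Gaussian covariates, $\mathbb E[Y\mathbf X]$ is a positive multiple of $\mathbf B_i$. Two observations per individual then give a squared error of order $1/n$.

Many matrix covariates, such as adjacency matrices, genotypes and bounded counts, are integer valued. We show that logistic regression with such covariates obeys a different law. Below, $K_1$ and $K_2$ are the dimensions of the shared column and row spaces, and the coefficient matrices are bounded and well spread.

1. For every design with bounded integer entries, the minimax risk for the column space is at least $\exp\{-Cm\ell\log^2(e\ell)\}$, where $\ell=\ell_{K_1}(n,m)$ and
$$\ell_d(n,m)=\max\Big[1,\ \min\Big\{\Big(\frac{\log n}{m}\Big)^{1/2^d},\ m^{1/(2^d-1)}\Big\}\Big].\tag{1.1}$$
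In particular, no rate polynomial in $n$ is possible when $m=o(\log n)$.
2. For fixed dimensions and nondegenerate bounded integer designs, a minimum distance estimator has risk at most $\exp(Cm-cm\ell)$. Hence both exponents in (1.1) are exact.
3. In the same setting, the estimator attains the exponent $\min\{\gamma,1+1/K_1\}$ in place of $\beta$ at almost every fixed subspace. The dependence on $2^{K_1}$ is therefore a worst-case phenomenon.
4. For suitable designs within $e^{-m}$ of a sign design, the lower bound holds with $d=K_1+(r-1)(\max\{K_1,K_2\}-1)$ in (1.1).

### 1.2. Related Literature

Minimax rates for a shared linear representation were studied by Tripuraneni, Jin and Jordan (2021) and Niu et al. (2024). Cai, Chakraborty and Kpotufe (2026) obtained sharp rates for binary classification with Gaussian covariates, and noted that other designs may produce additional terms. These rates are polynomial in the number of tasks.

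The loadings are incidental parameters in the sense of Neyman and Scott (1948). Some logistic models allow them to be eliminated exactly (Rasch, 1960; Bonhomme, 2012), while other binary response models are not point identified (Chamberlain, 2010). Chernozhukov et al. (2013) study how identified sets shrink with the panel length, and Dhaene and Weidner (2023) construct approximately valid moment conditions. The closest statistical work that we know is Cui and Xu (2026), who bound the ambiguity in latent variable models with flexible latent laws by a superpolynomially small quantity. For our model we give the exact exponent of the error floor and of the approach to it.

Our lower bound uses the duality between moment matching and polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Its analytic antecedent is Coman and Poletsky (2010). They show that the growth of degree-$m$ polynomials bounded on the curve $\{(e^z,e^{\theta z}):|z|\le1\}$ is typically $\exp\{\Theta(m^2\log m)\}$, and that it depends on the rational approximations of $\theta$. This corresponds to our floor exponent $2$ at $K_1=1$. The new ingredient is a recursion across scales, which produces $2^{K_1}$ in both bounds.

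### 1.3. Notation

We write $|x|$ for the largest absolute entry of a vector or matrix, $\|y\|_{\mathbb T}$ for the distance from $y\in\mathbb R$ to the nearest integer, and $\mathrm i$ for the imaginary unit. The $j$-th singular value is $\sigma_j$, and $\mathbf P_V$ is the orthogonal projection onto $V$. An *exponential sum* is a finite sum $S(z)=\sum_t s_te^{t\cdot z}$ with integer frequency vectors $t$. Its *degree* is the largest $|t|$ that occurs, and $\|S\|_1=\sum_t|s_t|$. Integrals over a cube are averages. Positive constants $c,C$ may change from line to line.

### 1.4. Outline of the Paper

Section 2 specifies the model. Section 3 gives the estimator and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses what remains open. The proofs are in the Appendices and use no result of Wang et al. (2025).

## 2. Model Framework

### 2.1. Shared Subspaces with Logistic Responses

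The pairs $(\mathbf X_{ij},Y_{ij})$, for $i\le n$ and $j\le m$, are independent. The covariate $\mathbf X_{ij}\in\mathbb R^{p_1\times p_2}$ has law $\mu_i$, and
$$\mathbb P(Y_{ij}=1\mid\mathbf X_{ij})=1-\mathbb P(Y_{ij}=0\mid\mathbf X_{ij})=\phi(\langle\mathbf X_{ij},\mathbf B_i\rangle),\qquad\phi(t)=\frac{e^t}{1+e^t}.$$
The tensor $\mathcal B$ with slices $\mathbf B_i$ has matricizations $\mathcal B_{(1)}=[\mathbf B_1,\dots,\mathbf B_n]$ and $\mathcal B_{(2)}=[\mathbf B_1^\top,\dots,\mathbf B_n^\top]$. Throughout, $1\le r\le\min\{K_1,K_2\}$, $K_1<p_1$, $K_2\le p_2$ and $n\ge\bar K:=\max\{K_1,K_2\}$.

**Assumption 2.1 (Signal Strength).** Each $\mathbf B_i$ has rank $r$, with nonzero singular values in $[1/2,2]$. For $k=1,2$, the matrix $\mathcal B_{(k)}$ has rank $K_k$ and $\sigma_{K_k}^2(\mathcal B_{(k)})\ge n/(5\bar K)$.

This is a bounded version of Assumption 5.3 of Wang et al. (2025), with explicit constants. Let $\mathcal F$ be the set of tensors that satisfy it.

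### 2.2. Designs and Minimax Risk

**Assumption 2.2 (Integer Design).** (a) The entries of $\mathbf X_{ij}$ lie in $\{-b,\dots,b\}$ for a positive integer $b$. (b) For some $\alpha>0$, we have $\mathbb E\langle\mathbf X_{ij},\mathbf A\rangle^2\ge\alpha\|\mathbf A\|_{\rm F}^2$ for all $i$ and $\mathbf A$.

A matrix of independent random signs satisfies this assumption and the design conditions of Wang et al. (2025).

The target is the column space $V$ of $\mathcal B_{(1)}$. For given designs $\mu_1,\dots,\mu_n$, define
$$\mathcal R(n,m)=\inf_{\widehat V}\sup_{\mathcal B\in\mathcal F}\mathbb E\|\sin\Theta(\widehat V,V)\|_{\rm F}^2,\qquad\|\sin\Theta(\widehat V,V)\|_{\rm F}^2=\tfrac12\|\mathbf P_{\widehat V}-\mathbf P_V\|_{\rm F}^2.$$
The estimators in the infimum may use the designs and the ranks. Results for the row space follow by transposition.

## 3. Estimation Methodology

### 3.1. Minimum Distance Estimator

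Under Assumption 2.2, the data of one individual take values in a finite set $\Omega$. Let $\widehat P$ be the empirical distribution of the $n$ individuals on $\Omega$, and let $\bar P_{\mathcal B,\mu}$ be the average of their $n$ laws. Following the minimum distance principle (Wolfowitz, 1957), choose
$$(\widehat{\mathcal B},\widehat\mu)\in\arg\min\|\widehat P-\bar P_{\mathcal B,\mu}\|_1$$
over $\mathcal B\in\mathcal F$ and all designs satisfying Assumption 2.2. The minimum exists by compactness. Let $\widehat V$ be the column space of $\widehat{\mathcal B}_{(1)}$. This estimator does not use the true designs. We make no claim that it can be computed efficiently.

### 3.2. Statistical Guarantees

**Theorem 3.1 (Uniform Upper Bound).** *Under Assumption 2.2, there are $c,C>0$, depending only on $(b,\alpha,p_1,p_2)$, such that*
$$\sup_{\mathcal B\in\mathcal F}\mathbb E\|\sin\Theta(\widehat V,V)\|_{\rm F}^2\le\exp\{Cm-cm\,\ell_{K_1}(n,m)\}.$$

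The bound is informative once $m$ and $(\log n)/m$ exceed a constant. The proof constructs an exponential sum that dominates the squared distance to $V$ and is extremely small on $V$. Weighted averages of such sums over the individuals can be estimated without bias.

**Proposition 3.2 (Rates at Typical Subspaces).** *Under Assumption 2.2, for Haar-almost every $K_1$-dimensional $V$ there are $c,C>0$, depending also on $V$, such that every $\mathcal B\in\mathcal F$ with column space $V$ satisfies*
$$\mathbb E\|\sin\Theta(\widehat V,V)\|_{\rm F}^2\le(em)^{Cm}\big\{n^{-1/2}+\exp(-cm^{1+1/K_1})\big\}.$$

Proposition 3.2 might suggest that Theorem 3.1 is loose. The next section shows that its exponents cannot be improved by any estimator.

## 4. Minimax Lower Bounds

### 4.1. Integer Designs

**Theorem 4.1 (Minimax Lower Bound).** *For all designs satisfying Assumption 2.2(a), all $n\ge\bar K$ and all $m\ge1$,*
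$$\mathcal R(n,m)\ge\exp\{-Cm\ell\log^2(e\ell)\},\qquad\ell=\ell_{K_1}(n,m),$$
*where $C$ depends only on $(b,K_1,K_2)$.*

The matrices used in the proof are supported on a known $(K_1+1)\times K_2$ block, so the theorem also applies to the sparse model of Wang et al. (2025).

**Corollary 4.2 (Exact Exponents).** *Let Assumption 2.2 hold, fix $(b,\alpha,p_1,p_2)$ and the ranks, and write $K=K_1$.*

*(i) If $m\to\infty$ and $\log n=m^{\gamma+o(1)}$ with $\gamma>1$, then*
$$\mathcal R(n,m)=\exp(-m^{\beta+o(1)}),\qquad\beta=1+\min\Big\{\frac{\gamma-1}{2^K},\ \frac1{2^K-1}\Big\}.$$

*(ii) Let $C\le\lambda\le cm^{1/(2^K-1)}$. To achieve $\mathcal R(n,m)\le e^{-\lambda m}$, it is sufficient that $\log n\ge Cm\lambda^{2^K}$, and necessary that $\log n\ge cm(\lambda/\log^2\lambda)^{2^K}$.*

*(iii) If $m=o(\log n)$, then $\mathcal R(n,m)\ge n^{-o(1)}$.*

Each part follows by substituting (1.1) into Theorems 3.1 and 4.1. Part (iii) shows that the dependence on $\log n$ in the sample size condition of Wang et al. (2025) cannot be weakened. Parts (i) and (ii) describe what replaces their rate. For example:

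| $K$ | Minimax exponent $\beta$ | Exponent attained at almost every $V$ |
|---|---|---|
| 1 | $\min\{(\gamma+1)/2,\ 2\}$ | $\min\{\gamma,\ 2\}$ |
| 2 | $\min\{(\gamma+3)/4,\ 4/3\}$ | $\min\{\gamma,\ 3/2\}$ |
| 4 | $\min\{(\gamma+15)/16,\ 16/15\}$ | $\min\{\gamma,\ 5/4\}$ |

The proof shows where $2^K$ comes from. The hard subspace is the graph of $u\mapsto\theta\cdot u$, with $\theta=(\delta^K,\dots,\delta^2,\delta)$ and $\log(1/\delta)$ roughly $m\ell$. We build two loading distributions one coordinate at a time. If their moments agree to order $k$ at one scale, the discrepancy at the next scale is about $\delta^k$. A discrepancy this small can be corrected exactly up to order $k^2\ell$. After $K$ rounds the order is about $\ell^{2^K-1}$, and the two laws of an individual's data are within $\exp(-m\ell^{2^K})$ of each other. Once the order is sufficiently larger than $m$, the two laws can be made equal.

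### 4.2. Perturbed Designs and the Individual Rank

For integer designs the exponents involve neither $r$ nor $K_2$, because each column of $\mathbf B_i$ can be treated separately. An exponentially small change in the design removes this possibility.

**Theorem 4.3 (Lower Bound for Perturbed Sign Designs).** *Let $d=K_1+(r-1)(\bar K-1)$. For every $n\ge\bar K$ and $m\ge1$ there are designs $\mu_1,\dots,\mu_n$ for which*
$$\mathcal R(n,m)\ge\exp\{-Cm\ell\log^2(e\ell)\},\qquad\ell=\ell_d(n,m),$$
*where $C$ depends only on $(K_1,K_2)$. Each design is a linear image of a matrix of independent signs. Its entries lie within $e^{-m}$ of $\pm1$, and its covariance eigenvalues lie in $[1/2,2]$.*

These designs also satisfy the conditions of Wang et al. (2025). When $r\ge2$ we have $d>K_1$, so integrality cannot be dropped from Theorem 3.1. For the ranks $K_1=K_2=4$ and $r=2$ used in their experiments, the exponent of $(\log n)/m$ in the lower bound falls from $1/16$ to $1/128$.

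## 5. Conclusion and Discussion

With binary responses and bounded integer covariates, reaching a worst-case squared error of $e^{-\lambda m}$ takes about $\exp(m\lambda^{2^K})$ individuals. No number of individuals suffices once $\lambda$ exceeds $m^{1/(2^K-1)}$ by more than a polylogarithmic factor.

Several questions remain. Our bounds on $\log(1/\mathcal R)$ differ by a factor of order $\log^2(e\ell)$ for large $\ell$. The constants in the upper bound depend on the ambient dimensions. For general sub-Gaussian designs we have only the lower bound of Theorem 4.3, and we do not know whether its exponent is the right one.

## Appendix A. Statistical Convergence Analysis

In this appendix $d=K_1$. Auxiliary lemmas are collected in Appendix A.3.

### A.1. Proof of Theorem 3.1

The loss is at most $K_1$, so we may assume that $\ell_d(n,m)$, and hence $m$, exceeds a large constant. The proof has three steps.

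*Step 1 (Distance between the fitted and true laws).* Let $\Delta=\|\bar P_{\widehat{\mathcal B},\widehat\mu}-\bar P_{\mathcal B,\mu}\|_1$, which is at most $2\|\widehat P-\bar P_{\mathcal B,\mu}\|_1$. Since $\operatorname{Var}\widehat P(\omega)\le\bar P_{\mathcal B,\mu}(\omega)/n$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Delta\le2\sqrt{|\Omega|/n}\le e^{Cm}n^{-1/2}.\tag{A.1}$$

*Step 2 (Estimable exponential sums).* Call a set of $p_1p_2$ linearly independent matrices with entries in $\{-b,\dots,b\}$ a *basis*. There are finitely many bases. Hence some positive integer $q$ has the property that $q\mathbb Z^{p_1\times p_2}$ lies in the lattice generated by each of them.

Every admissible design gives mass at least $c$ to each element of some basis. Otherwise a unit matrix orthogonal to all atoms of mass at least $c$ would violate Assumption 2.2(b). With $N=\lfloor m/(2p_1p_2)\rfloor$, put
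$$W(\mathbf B,\mu)=\sum_{\text{bases }\mathcal X}\ \prod_{x\in\mathcal X}\big\{\mu(x)^2\phi(\langle x,\mathbf B\rangle)\phi(-\langle x,\mathbf B\rangle)\big\}^N.$$
Then $e^{-Cm}\le W\le C$ for admissible $\mu$ and $|\mathbf B|\le2$.

Let $\mathbf T$ be an integer matrix with $|\mathbf T|\le cN$. In each basis, $q\mathbf T=\sum_xn_xx$ with integers $|n_x|\le N$. The corresponding summand of $W$, multiplied by $e^{q\langle\mathbf T,\mathbf B\rangle}$, equals
$$\prod_x\{\mu(x)\phi(\langle x,\mathbf B\rangle)\}^{N+n_x}\{\mu(x)\phi(-\langle x,\mathbf B\rangle)\}^{N-n_x}.$$
This is the probability that the first $2p_1p_2N$ observations of an individual take prescribed values. Therefore every exponential sum $S$ of degree at most $cN$ satisfies
$$\Big|\frac1n\sum_iW(\widehat{\mathbf B}_i,\widehat\mu_i)S(q\widehat{\mathbf B}_i)-\frac1n\sum_iW(\mathbf B_i,\mu_i)S(q\mathbf B_i)\Big|\le C\|S\|_1\Delta.\tag{A.2}$$

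*Step 3 (A majorant of the distance to $V$).* In a basis matrix of $V$, choose a set $I$ of $d$ rows whose minor has the largest absolute value. By Cramer's rule,
$$V=\{z:z_a=\theta_a\cdot z_I\text{ for }a\notin I\},\qquad\theta_a\in[-1,1]^d.$$
Let $M=\lfloor c_1m\rfloor$, and let $\ell$ be a positive integer with $\ell^{2^d-1}\le M$. Lemmas A.2 and A.3, with $U=2q$, give exponential sums $S_a$ that satisfy (A.5) for $\theta=\theta_a$ and have $\|S_a\|_1\le\exp(CM\ell^{2^d})$. Put
$$S(\mathbf Z)=\sum_{a\notin I}\sum_{j=1}^{p_2}S_a(\mathbf Z_{I,j},\mathbf Z_{a,j}).$$
For small $c_1$, its degree is at most $cN$. By (A.5), $S(q\widehat{\mathbf B}_i)\ge\|(\mathbf I-\mathbf P_V)\widehat{\mathbf B}_i\|_{\rm F}^2$ and $S(q\mathbf B_i)\le e^{CM-M\ell}$. Since $\widehat{\mathcal B}\in\mathcal F$,
$$\frac1n\sum_i\|(\mathbf I-\mathbf P_V)\widehat{\mathbf B}_i\|_{\rm F}^2\ge\frac1{5\bar K}\|\sin\Theta(\widehat V,V)\|_{\rm F}^2.$$
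Combining these inequalities with (A.1) and (A.2),
$$\mathbb E\|\sin\Theta(\widehat V,V)\|_{\rm F}^2\le e^{Cm}\big(e^{-M\ell}+n^{-1/2}\max_a\|S_a\|_1\big).\tag{A.3}$$
Take $\ell=\lfloor c_2\ell_d(n,m)\rfloor$ with $c_2$ small. Then $\ell^{2^d-1}\le M$ and $\|S_a\|_1\le n^{1/4}$. The theorem follows because $\log n\ge m\ell_d(n,m)$. ∎

### A.2. Proof of Proposition 3.2

By the Borel–Cantelli lemma, almost every $\theta\in\mathbb R^d$ satisfies $\|x\cdot\theta\|_{\mathbb T}\ge c_\theta|x|^{-d-1}$ for all nonzero $x\in\mathbb Z^d$. Haar measure is absolutely continuous in each coordinate chart. Hence, for almost every $V$, all the vectors $\theta_a$ above have this property.

We may assume that $m$ is large. In place of Lemma A.2, take $\ell=\lfloor M^{1/d}\rfloor$ and $\mathcal K=\{x\in\mathbb Z^d:|x|\le\ell\}$. Then $k=|\mathcal K|\le3^dM$ and $\|\Psi\|_1\le(2\ell)^{Ck}$. Also $\Psi(2\pi\mathrm i\,a\cdot\theta)=0$ for $|a|\le\ell$. Thus (A.4) holds with all $k_j=1$. Lemma A.3 gives $\|S_a\|_1\le(eM)^{CM}$, and (A.3) completes the proof. ∎

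### A.3. Auxiliary Lemmas

Fix $\theta\in[-1,1]^d$. The first lemma says that the numbers $\|a\cdot\theta\|_{\mathbb T}$, for short integer vectors $a$, occupy at most $d+1$ scales.

**Lemma A.1 (Scales).** *For each integer $A\ge1$ there are subgroups $\{0\}=H_0\subseteq\dots\subseteq H_{d+1}=\mathbb Z^d$ and numbers $0=\tau_0\le\dots\le\tau_{d+1}\le1$ such that, for $a\in\mathbb Z^d$ with $|a|\le A$,*
$$a\in H_j\ \Rightarrow\ \|a\cdot\theta\|_{\mathbb T}\le(2A)^C\tau_j,\qquad a\notin H_{j-1}\ \Rightarrow\ \|a\cdot\theta\|_{\mathbb T}\ge\tau_j.$$
*Here $C$ depends only on $d$.*

*Proof.* On $\mathbb Z^{d+1}$, let $s(a,a_0)=a\cdot\theta+a_0$. The finite set $\mathcal A=\{(a,a_0):|a|\le A,\ |s|\le1\}$ contains the standard basis. Starting from $U_0=\{0\}$, choose $v_j\in\mathcal A\setminus U_{j-1}$ to minimize $|s|$. Set $\tau_j=|s(v_j)|$ and $U_j=\operatorname{span}(v_1,\dots,v_j)$. Let $H_j$ be the projection of $U_j\cap\mathbb Z^{d+1}$ onto the first $d$ coordinates.

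If $a\notin H_{j-1}$, the lift of $a$ with smallest $|s|$ lies in $\mathcal A\setminus U_{j-1}$. This gives the second implication.

If $a\in H_j$, it has an integer lift $\sum_{l\le j}c_lv_l$. When $(0,1)\in U_j$, we may take the lift with smallest $|s|$. All the integer vectors involved then have entries at most $dA+1$, and Cramer's rule gives $|c_l|\le(2A)^C$. When $(0,1)\notin U_j$, the projections of $v_1,\dots,v_j$ are linearly independent, and Cramer's rule applied to them gives the same bound. Applying $s$ proves the first implication. ∎

Now fix positive integers $M,\ell$ and put $L=M\ell$. Let $\mathcal K\subset\mathbb Z^d$ be a set of size $k$ that contains $0$ and has $x\cdot\theta\notin\mathbb Z$ for its other elements. Define
$$\Psi(s)=\frac{\prod_{x\in\mathcal K}(e^s-e^{2\pi\mathrm i\,x\cdot\theta})}{\prod_{x\in\mathcal K\setminus\{0\}}(1-e^{2\pi\mathrm i\,x\cdot\theta})}.$$
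We need positive integers $k_0,\dots,k_{d+1}$ such that, for all $a\in\mathbb Z^d$,
$$|\Psi(2\pi\mathrm i\,a\cdot\theta)|\le(2\ell)^{Ck}e^{(\kappa(a)-1)L},\qquad\kappa(a)=\max\big(\{0\}\cup\{k_j:2^{-d}\ell k_j\le|a|\}\big).\tag{A.4}$$

**Lemma A.2 (Choice of Zeros).** *There is such a set $\mathcal K$ with $k\le C\ell^{2^d-1}$ and $\|\Psi\|_1\le2e^{kL}$ for which (A.4) holds. The constants depend only on $d$.*

*Proof. Step 1 (Construction).* Take a chain from Lemma A.1, with $A$ to be fixed in Step 2. Let $j_0$ be the largest index with $\tau_{j_0}<e^{-L}$. We define sets $\mathcal K_j$ recursively, writing $k_0=1$ and $k_j=k_{j-1}|\mathcal K_j|$.

For $j\le j_0$, let $\mathcal K_j=\{0\}$. For $j>j_0$, let $\mathcal K_j$ contain one shortest vector from each coset of $H_{j-1}$ in $H_j$ that meets $\{|a|\le\ell k_{j-1}\}$. Put $\mathcal K=\mathcal K_1+\dots+\mathcal K_{d+1}$. All these sums are distinct, so $k=k_{d+1}$. Exactly $k_j-k_{j-1}$ of them lie in $H_j\setminus H_{j-1}$, and all have length at most $(d+1)\ell k$.

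*Step 2 (Size).* Let $\Lambda_j\subseteq H_j$ be the lattice generated by $\mathcal K_1,\dots,\mathcal K_j$. Let $D_j\ge1$ be its covolume in its own span, with covolume $1$ for the zero lattice. Put $\nu_j=\operatorname{rank}\Lambda_j-\operatorname{rank}\Lambda_{j-1}$, and let $\iota$ be the index of $\Lambda_{j-1}$ in $\Lambda_j\cap\operatorname{span}\Lambda_{j-1}$.

Project $\Lambda_j$ onto the orthogonal complement of $\Lambda_{j-1}$. The image is a lattice of rank $\nu_j$ and covolume $\iota D_j/D_{j-1}$. It is generated by the images of $\mathcal K_j$, which have length at most $C\ell k_{j-1}$, so its covering radius is at most $C\ell k_{j-1}$. Comparing volumes of Voronoi cells, $\mathcal K_j$ has at most $C(\ell k_{j-1})^{\nu_j}D_{j-1}/(\iota D_j)$ distinct images.

The elements of $\mathcal K_j$ are distinct modulo $\Lambda_{j-1}$, so each image has at most $\iota$ preimages in $\mathcal K_j$. Hence
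$$\ell k_jD_j\le C(\ell k_{j-1}D_{j-1})^{\nu_j+1}\le C(\ell k_{j-1}D_{j-1})^{2^{\nu_j}}.$$
Since $\sum_j\nu_j\le d$, we obtain $\ell k\le C_1\ell^{2^d}$. The constant $C_1$ does not depend on $A$, so we may take $A=\lceil(d+2)C_1\ell^{2^d}\rceil$.

*Step 3 (Values).* Recall that $4\|y\|_{\mathbb T}\le|1-e^{2\pi\mathrm iy}|\le2\pi\|y\|_{\mathbb T}$. By Lemma A.1, the denominator of $\Psi$ has modulus at least
$$4^{k-1}\prod_{j>j_0}\tau_j^{k_j-k_{j-1}}\ge(4e^{-L})^{k-1}.$$
Thus $\|\Psi\|_1\le2e^{(k-1)L}$. This also proves (A.4) when $|a|>\ell k$.

Suppose $|a|\le\ell k$, and start from $a^{(d+1)}=a$. While $j>j_0$ and $|a^{(j)}|\le\ell k_{j-1}$, let $a_j\in\mathcal K_j$ represent the coset of $a^{(j)}$, and set $a^{(j-1)}=a^{(j)}-a_j\in H_{j-1}$. Since $a_j$ is shortest in its coset, $|a^{(j-1)}|\le2|a^{(j)}|$. Let $J$ be the index at which this process stops.

Write $x\in\mathcal K$ as $\sum_jx_j$. For $j>J$, there are $k_j-k_{j-1}$ elements $x$ for which $j$ is the largest index with $x_j\ne a_j$. These satisfy $a-x\in H_j$. The remaining $k_J$ elements satisfy $a-x\in H_J$. All these differences have length at most $A$, so Lemma A.1 gives
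$$|\Psi(2\pi\mathrm i\,a\cdot\theta)|\le(2\ell)^{Ck}\,\tau_J^{k_J}\prod_{j_0<j\le J}\tau_j^{-(k_j-k_{j-1})}.$$
If $J=j_0$, then $k_J=1$ and the right side is at most $(2\ell)^{Ck}e^{-L}$. Otherwise it is at most $(2\ell)^{Ck}e^{(k_{J-1}-1)L}$, and $\ell k_{J-1}<|a^{(J)}|\le2^d|a|$. Both cases give (A.4). ∎

**Lemma A.3 (Periodization).** *Fix $U\ge1$. Suppose that $k\le CM$ and (A.4) holds. There is a real exponential sum $S$ on $\mathbb R^d\times\mathbb R$, of degree at most $CM$ and with $\|S\|_1\le e^{CM}\|\Psi\|_1^2$, such that for $|u|,|v|\le U$,*
$$S(u,v)\ge(v-\theta\cdot u)^2,\qquad S(u,\theta\cdot u)\le e^{CM-M\ell}.\tag{A.5}$$

*Proof.* Let $\psi(z)=\sinh(z)/z$ and $\alpha_j=2^d/(\ell k_j)$, and define
$$\chi(z)=\prod_{l=1}^d\Big\{\psi(z_l)^2\prod_{j=0}^{d+1}\psi(\alpha_jz_l)^{k_jL}\Big\}.$$
The function $\psi$ is the moment generating function of the uniform law on $[-1,1]$, and $\alpha_jk_jL=2^dM$. Hence $\chi(z)=\int f(t)e^{t\cdot z}dt$ for a continuous probability density $f\le1$ supported in $\{|t|\le CM\}$.

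We have $|\psi(x+\mathrm iy)|\le e^{|x|}\min\{1,1/|y|\}$. Also $2\pi\alpha_j|a|\ge e$ whenever $|a|\ge2^{-d}\ell k_j$. Therefore, for real $|u|\le U$,
$$|\chi(u+2\pi\mathrm ia)|\le e^{CM-\kappa(a)L}\prod_l(1+|a_l|)^{-2}.\tag{A.6}$$

Write $\Psi(s)=\sum_{l=0}^kc_le^{ls}$. For $y\in[0,1]^d$, put
$$F_y(u,v)=\sum_{t\in\mathbb Z^d}\sum_{l=0}^kc_lf(y+t+l\theta)e^{t\cdot u+lv},\qquad S_0=\int_{[0,1]^d}|F_y|^2dy.$$
Then $S_0$ is a real exponential sum of degree at most $CM$, and $\|S_0\|_1\le(CM)^{2d}\|\Psi\|_1^2$.

The function $y\mapsto e^{y\cdot u}F_y(u,v)$ is the periodization of $t\mapsto\sum_lc_le^{lv}f(t+l\theta)e^{t\cdot u}$. Parseval's identity gives
$$\int_{[0,1]^d}e^{2y\cdot u}|F_y(u,v)|^2dy=\sum_{a\in\mathbb Z^d}\big|\chi(u+2\pi\mathrm ia)\,\Psi(v-\theta\cdot u-2\pi\mathrm i\,a\cdot\theta)\big|^2.$$
The left side is within a constant factor of $S_0(u,v)$.

For real $s$ and $|z|=1$, we have $|e^s-z|^2=(e^s-1)^2+e^s|1-z|^2$. Hence $|\Psi(s)|\ge e^{ks/2}|s|$. Since $\chi(u)\ge1$, the term $a=0$ shows that $S_0(u,v)\ge e^{-C_2M}(v-\theta\cdot u)^2$.

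At $v=\theta\cdot u$, (A.4) and (A.6) bound the series by $e^{CM}(2\ell)^{CM}e^{-2M\ell}\le e^{C'M-M\ell}$. Thus $S=e^{C_2M}S_0$ satisfies (A.5). ∎

## Appendix B. Minimax Optimality Results

The risk is nonincreasing in $m$, and $\ell_d(n,m)\le m$. It therefore suffices to prove both lower bounds for $m$ above a constant. Auxiliary lemmas are collected in Appendix B.3.

### B.1. Proof of Theorem 4.1

Let $d=K_1$ and $\tau=1/(4\bar K^2)$. The proof has four steps.

*Step 1 (Reference loadings).* Let $\mathbf E_i$ be the $K_1\times K_2$ matrix with ones at the positions $(i+l\bmod K_1,\ i+l\bmod K_2)$, $l=1,\dots,r$, and zeros elsewhere. Its nonzero singular values equal $1$. Both $\sum_i\mathbf E_i\mathbf E_i^\top$ and $\sum_i\mathbf E_i^\top\mathbf E_i$ are diagonal, with diagonal entries at least $n/(2\bar K)$.

For $\|\theta\|_2\le1/2$, let $\mathbf C_\theta$ map $g\in\mathbb R^{K_1}$ to $(g,\theta\cdot g,0,\dots,0)\in\mathbb R^{p_1}$, and let $V_\theta$ be its range. Let $\mathbf R$ consist of the first $K_2$ coordinate vectors.

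Suppose that each $\mathbf G_i$ has rank at most $r$ and $|\mathbf G_i-\mathbf E_i|\le\tau$. Then $\|\mathbf G_i-\mathbf E_i\|_{\rm F}\le1/(4\bar K)$. By Weyl's inequality and $(2^{-1/2}-1/4)^2>1/5$, the matrices $\mathbf B_i=\mathbf C_\theta\mathbf G_i\mathbf R^\top$ form a tensor in $\mathcal F$ with column space $V_\theta$.

*Step 2 (Two hypotheses).* We compare vectors $\theta$ and $\theta'$ that differ only in their first coordinate. If the first row of $\mathbf E_i$ is zero, take $\mathbf G_i=\mathbf E_i$. This individual has the same law under both hypotheses.

Otherwise one column of $\mathbf E_i$ equals $e_1$. Replace it by $u\in Q=e_1+[-\tau,\tau]^d$. The corresponding column of $\mathbf B_i$ is $(u,v,0,\dots,0)$, with $v=\theta\cdot u$ or $v=\theta'\cdot u$. The other columns agree under the two hypotheses. The linear predictor therefore has the form
$$x\cdot u+x_0v+o,$$
where $(x,x_0)\in\mathbb Z^{d+1}$ is bounded by $b$ and $|o|\le C$. The triple $(x,x_0,o)$ ranges over a set $\mathcal T$ of at most $T=(2b+1)^{(K_1+1)K_2}$ elements.

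*Step 3 (Priors).* Put $M=2bTm$, and let $\ell$ be the smaller of
$$\big\lceil\max\{1,(\log n/m)^{1/2^d}\}\big\rceil\quad\text{and}\quad\big\lceil M^{1/(2^d-1)}\big\rceil.$$
Then $\ell\le C\ell_d(n,m)$. Take $\delta,\theta,\theta',f$ and $\eta$ from Lemma B.2, with $C_0$ to be chosen below. Define
$$Z(u,v)=e^{Mv/2}\prod_{(x,x_0,o)\in\mathcal T}(1+e^{x\cdot u+x_0v+o})^m.$$
Draw the vectors $u$ independently across individuals. Their density on $Q$ is proportional to $Z(u,\theta\cdot u)$ under the first hypothesis and to $Z(u,\theta'\cdot u)f(u)$ under the second. Both normalizing constants are at least $e^{-Cm}$.

Fix an individual's covariates and responses. Multiplication by $Z$ clears all denominators of the conditional likelihood. The product is an exponential sum $\sum c_{t,l}e^{t\cdot u+lv}$ with $|t|\le M$, $0\le l\le M$ and $\sum|c_{t,l}|\le e^{Cm}$. Its two unnormalized integrals thus differ by at most $e^{Cm}\eta$.

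Sum over the $2^m$ responses, average over the covariates and normalize. The two marginal laws of the individual are within $e^{Cm}\eta$ in total variation, where $C$ does not depend on $C_0$.

*Step 4 (Conclusion).* Either $\ell^{2^d-1}\ge M$, in which case $\eta=0$, or $M\ell^{2^d}\ge\max\{m,\log n\}$. In both cases $ne^{Cm}\eta\le1/2$ for a large enough $C_0$. The two laws of the full sample are then within $1/2$ in total variation.

The vector $\mathbf C_{\theta'}e_1$ is at distance $\delta^{d+1}/\sqrt{1+\|\theta\|_2^2}$ from $V_\theta$, so $\|\sin\Theta(V_\theta,V_{\theta'})\|_{\rm F}\ge\delta^{d+1}/2$. Le Cam's two-point inequality, applied to the two mixtures, gives $\mathcal R(n,m)\ge c\delta^{2d+2}$. The lower bound on $\delta$ in Lemma B.2 completes the proof. ∎

### B.2. Proof of Theorem 4.3

Only Step 2 changes. An individual whose $\mathbf E_i$ has zero first row receives $\mathbf G_i=\mathbf E_i$ and the sign design.

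Otherwise let $(1,j_*)$ be the position of the one in the first row. Define a set of free positions as follows:

- If $K_1\ge K_2$, take $(1,j_*)$ and rows $2,\dots,K_1$ of the $r$ nonzero columns of $\mathbf E_i$.
- If $K_1<K_2$, take column $j_*$ and the $r-1$ nonzero rows of $\mathbf E_i$ other than the first.

In both cases there are $d=K_1+(r-1)(\bar K-1)$ free positions. They contain the support of $\mathbf E_i$ and meet the first row only at $(1,j_*)$. Every matrix supported on them has rank at most $r$.

Order the positions so that $(1,j_*)$ comes first, followed by the rest of the support of $\mathbf E_i$. Let $\mathbf G_i(u)$ have the entries $u$ in these positions, where $u\in Q=e_1+\dots+e_r+[-\tau,\tau]^d$.

Take $\theta,\theta'$ from Lemma B.2 for this cube. Draw a matrix of independent signs. Let $\xi\in\{\pm1\}^d$ be its entries in the free positions, and let $\xi_0$ be its entry at $(K_1+1,j_*)$. Obtain $\mathbf X$ by replacing $\xi$ with $\xi+\xi_0\theta$. Since $\delta\le e^{-16M}$, this design has the stated properties.

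Let $\mathbf B(u,v)$ be $\mathbf G_i(u)$ padded with zeros, except for the entry $v-\theta\cdot u$ at $(K_1+1,j_*)$. Then
$$\langle\mathbf X,\mathbf B(u,v)\rangle=\xi\cdot u+\xi_0v,$$
which has the form required in Step 2, with $b=1$ and $T=2^{d+1}$. Moreover,
$$\mathbf B(u,\theta\cdot u)=\mathbf C_0\mathbf G_i(u)\mathbf R^\top,\qquad\mathbf B(u,\theta'\cdot u)=\mathbf C_{\delta^{d+1}e_1}\mathbf G_i(u)\mathbf R^\top.$$
By Step 1, both families lie in $\mathcal F$. Their column spaces are at distance at least $\delta^{d+1}/2$, so Steps 3 and 4 apply with the present value of $d$. ∎

### B.3. Auxiliary Lemmas

Let $\mathcal P(M,k)$ be the space of real Laurent polynomials $P(z,\zeta)=\sum c_{t,l}z^t\zeta^l$, with $t\in\mathbb Z^j$, $|t|\le M$ and $0\le l<k$. Write $\|P\|_1=\sum|c_{t,l}|$, and let $e^u$ be the coordinatewise exponential.

**Lemma B.1 (Exact Correction).** *Let $Q\subset[-2,2]^j$ be a cube of side $2\tau\le2$, let $\rho\ge2$ and let $\Gamma\ge1$. Let $w$ be entire on $\mathbb C^j$ and real on $\mathbb R^j$, with $|w(u)|^l\le(3+3|u|)^ke^{M|u|}$ for $l<k$. Suppose that a set $\mathcal N\subset\mathbb Z^j\cap[0,\rho]^j$ of size $k$ has the following property: for each $x\in[0,2\pi]^j$, the nodes $\zeta_a=w(\mathrm ix+2\pi\mathrm ia)$ satisfy*
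$$\prod_{a'\in\mathcal N\setminus\{a\}}\frac{1+|\zeta_{a'}|}{|\zeta_a-\zeta_{a'}|}\le\Gamma\qquad(a\in\mathcal N).$$
*Put $N=M\rho+k\log\rho+\log\Gamma$. Then every linear functional $\mathcal L$ on $\mathcal P(M,k)$ with $|\mathcal L(P)|\le\eta\|P\|_1$ can be written as*
$$\mathcal L(P)=\int_QP(e^u,w(u))g(u)\,du,\qquad\|g\|_\infty\le\eta\rho^{CN},$$
*where $C$ depends only on $j$ and $\tau$.*

*Proof.* Let $F(u)=P(e^u,w(u))$. By the Hahn–Banach theorem and the duality of $L^1$ and $L^\infty$, it suffices to prove that $\|P\|_1\le\rho^{CN}\int_Q|F|$.

Let $D(R)$ be the complex polydisc of radius $R$ about the center of $Q$, and put $R_1=12\rho$. We have $F(\mathrm ix+2\pi\mathrm ia)=P(e^{\mathrm ix},\zeta_a)$, and these arguments of $F$ lie in $D(R_1)$. Lagrange interpolation in $\zeta$, followed by Fourier inversion in $x$, gives
$$\|P\|_1\le(2M+1)^jk^2\Gamma\sup_{D(R_1)}|F|\le e^{C_1N}\sup_{D(R_1)}|F|.$$

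Every polynomial $T$ of total degree less than $N'$ satisfies
$$\sup_{D(R_1)}|T|\le(C_2R_1)^{N'}\int_Q|T|$$
for some $C_2\ge1$ depending only on $j$ and $\tau$. To see this, expand $T$ in products of Legendre polynomials. The one of degree $l$ is bounded by $1$ on $[-1,1]$, has mean square $1/(2l+1)$, and has absolute coefficient sum at most $3^l$.

Put $R_2=2C_2R_1$. The growth assumption gives $|F|\le B:=e^{C_3N}\|P\|_1$ on $D(R_2)$. Let $T$ be the Taylor polynomial of $F$ of degree $N'-1$ at the center of $Q$. Cauchy's estimate for the homogeneous terms gives $|F-T|\le2^{1-N'}B$ on $D(R_1)$ and $|F-T|\le2R_2^{-N'}B$ on $Q$. Hence
$$\|P\|_1\le e^{C_1N}\Big\{(C_2R_1)^{N'}\int_Q|F|+2^{2-N'}e^{C_3N}\|P\|_1\Big\}.$$
Taking $N'=\lceil C_4N\rceil$ with $C_4$ large absorbs the last term. ∎

**Lemma B.2 (Moment Matching across Scales).** *Fix $C_0>0$ and a cube $Q=I_1\times\dots\times I_d\subset[-2,2]^d$ of side $2\tau\le2$. There are $C$ and $M_0$ such that the following holds for all integers $M\ge M_0$ and $1\le\ell\le2M^{1/(2^d-1)}$. There exist $f:Q\to[1/2,3/2]$ and*
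$$\exp\{-CM\ell\log^2(e\ell)\}\le\delta\le e^{-16M}$$
*for which $\theta=(\delta^d,\dots,\delta)$ and $\theta'=\theta+\delta^{d+1}e_1$ satisfy*
$$\eta:=\max_{|t|\le M,\ 0\le l\le M}\Big|\int_Qe^{t\cdot u}\big\{e^{l\theta\cdot u}-e^{l\theta'\cdot u}f(u)\big\}du\Big|\le\exp(-C_0M\ell^{2^d}),$$
*where the maximum is over integer $t$ and $l$. If $\ell^{2^d-1}\ge M$, one can have $\eta=0$.*

*Proof. Step 1 (Parameters).* Let $A\ge4$ be a large constant. The constants $C$ in this proof do not depend on $A$. Put
$$h=\lceil A\log(e\ell)\rceil,\qquad L=Mh^2\ell,\qquad\delta=e^{-L}.$$
Let $k_0=1$, $k_1=h\ell$ and $k_j=k_{j-1}^2\ell$ for $2\le j\le d$. Thus $k_j=h^{2^{j-1}}\ell^{2^j-1}$ for $j\ge1$.

Set $\rho_j=k_{j-1}h\ell$ and $q_j=k_j/\rho_j$. Then $q_1=1$ and $q_j=k_{j-1}/h$ for $j\ge2$, so each $q_j$ is an integer. For $M\ge M_0(A)$ we have $k_{d-1}\le M$, because $k_{d-1}$ is at most $M^{1/2}$ times a fixed power of $CA\log M$. For large $A$ and $1\le j\le d$, it follows that
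$$\log\rho_j\le\frac{C\log A}{A}\,h\le h,\qquad\max\{M\rho_j,\ (q_j-1)L,\ k_j\log\rho_j\}\le\frac{k_{j-1}L}{h}.\tag{B.1}$$

Define $w_1=u_1$ and $w_1'=(1+\delta)u_1$. For $j\ge2$, define $w_j=u_j+\delta w_{j-1}$ and $w_j'=u_j+\delta w_{j-1}'$. These linear forms are bounded by $2|u|$. Also $\theta\cdot u=\delta w_d$ and $\theta'\cdot u=\delta w_d'$.

*Step 2 (Induction on the scale).* Let $Q_j=I_1\times\dots\times I_j$ and $f_0=1$. We construct $f_j$ on $Q_j$ with $|f_j-1|\le j/(2d+2)$ and
$$\int_{Q_j}e^{t\cdot u}\{w_j^l-(w_j')^lf_j\}\,du=0\qquad(|t|\le M,\ 0\le l<k_j).\tag{B.2}$$

First put $f_{j-1}$ in place of $f_j$. The left side is then at most $e^{C(M+k_j)}\delta^{k_{j-1}}$ in absolute value. For $j=1$, this follows from $(1+\delta)^l-1\le2^l\delta$. For $j\ge2$, expand both powers by the binomial theorem. By (B.2) for $j-1$ and Fubini's theorem, all terms of degree less than $k_{j-1}$ in $\delta w_{j-1}$ and $\delta w'_{j-1}$ cancel.

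To remove this discrepancy, apply Lemma B.1 with $w=w_j'$, $k=k_j$ and $\rho=\rho_j$. Take
$$\mathcal N=\{ae_j+a'e_{j-1}:0\le a<\rho_j,\ 0\le a'<q_j\},$$
omitting the second term when $j=1$. We have $\delta q_j\le\delta M\le1/4$. Hence nodes with different $a$ are at distance at least $1$, and distinct nodes with the same $a$ are at distance at least $\delta$. We may therefore take
$$\log\Gamma=Ck_j\log\rho_j+(q_j-1)L.$$
By (B.1), $N\le Ck_{j-1}L/h$. The correction $g$ supplied by Lemma B.1 thus satisfies
$$\|g\|_\infty\le\delta^{k_{j-1}}\exp\Big(\frac{C\log A}{A}\,k_{j-1}L\Big)\le\delta^{1/2}\le\frac1{2d+2}$$
for large $A$. Then $f_j=f_{j-1}+g$ satisfies (B.2).

*Step 3 (Approximate matching).* For $l\le M$, both $|l\delta w_d|$ and $|l\delta w_d'|$ are at most $4M\delta\le\delta^{1/2}$ on $Q$. Expand the two exponentials to degree $k_d-1$ and use (B.2). With $f=f_d$,
$$\eta\le5e^{2dM}\delta^{k_d/2}\le\delta^{k_d/4}.$$
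Since $k_dL\ge h^3M\ell^{2^d}$, the stated bound on $\eta$ holds for large $A$.

*Step 4 (Exact matching).* Suppose $\ell^{2^d-1}\ge M$. Then $k_d\ge hM$ and $\log(M+1)\le Ch/A$. Apply Lemma B.1 once more, with $w=e^{\theta'\cdot u}$, $k=\rho=M+1$ and $\mathcal N=\{0,\dots,M\}e_d$.

The nodes lie on an arc of the unit circle of length at most $4\pi M\delta\le\pi$, and their mutual distances are at least $\delta$. We may take $\Gamma=(2/\delta)^M$, so that $N\le CML$. For large $A$,
$$\rho^{CN}\le\exp(CMLh/A)\le\delta^{-k_d/8}.$$
The discrepancy left in Step 3 is therefore removed by a correction of size at most $\delta^{k_d/8}\le1/(2d+2)$. Adding it to $f_d$ gives a function $f$ with values in $[1/2,3/2]$ for which $\eta=0$. ∎
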